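# Quickest Change Detection with a Logarithmic Window

Claude

*Autonomous unpublished manuscript*

## Abstract

A mismatched CUSUM rule accumulates a fixed function of the last $\delta$ observations. When the observations and the change time come from a hidden Markov chain, the optimal rule instead uses the entire past, through a filter over the $N$ pre-change states. We determine what is lost by the restriction to a window.

As the penalty $\kappa$ on early stopping grows, the optimal cost behaves as $(\log\kappa)/\lambda$, and the cost of the best CUSUM rule as $(\log\kappa)/\lambda_\delta$. If the observation channel has log-likelihood ratios bounded by $L$ and the post-change observations are i.i.d., we prove that
$$
0\le \lambda-\lambda_\delta\le L\sqrt{\frac{\log N}{2\delta}} .
$$
No irreducibility, mixing or filter stability is assumed of the pre-change dynamics, and the constant is the best possible. The bound extends to hidden Markov post-change laws and to Gaussian noise.

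A finite-sample version shows that one CUSUM rule with a logarithmic window nearly matches all stopping rules with a given worst-case delay. Finally, for each fixed model the loss either decays exponentially in $\delta$ or is asymptotic to $\Gamma/\sqrt\delta$, where $\Gamma>0$ is the mean of an explicit Gaussian maximum.

## 1 Introduction

In quickest change detection (QCD) an observer sees $Y_1,Y_2,\dots$ and chooses a stopping time $\tau$, called a *policy*, that should be close to an unobserved change time $\tau_a$. Following Cooper and Meyn [1], we charge for mean detection delay and mean detection eagerness:
$$
J(\tau)=\mathsf{MDD}+\kappa\,\mathsf{MDE}=E[(\tau-\tau_a)_+]+\kappa\,E[(\tau_a-\tau)_+].
$$
The change occurs when a hidden Markov chain enters an absorbing set. Minimizing $J$ is then a partially observed Markov decision problem (POMDP), whose optimal cost is denoted $J^*(\kappa)$.

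The alternative studied in [1] is the *mismatched CUSUM* rule. Given a function $F$ of $\delta$ consecutive observations, put $F_n=F(Y_{n-\delta+1}^n)$ and $\mathcal X_n=0$ for $n<\delta$. Thereafter
$$
\mathcal X_n=\max\{0,\mathcal X_{n-1}+F_n\},\qquad \tau_C=\min\{n:\mathcal X_n\ge H\}.
$$
Its cost, minimized over the threshold $H$, is denoted $\bar J^*(\kappa;F)$.

Cooper and Meyn reduce the choice of $F$ to a convex program. They solve it for Markov observations, where $\delta=2$ suffices. For hidden Markov models they expect optimality to require an infinite window, and they compare finite windows numerically. This leaves open the basic question about the architecture: **how long must the window be for CUSUM to compete with the optimal policy?**

The usual approach would bound the window by the forgetting time of the filter. That time is not controlled by the number of states, and uniform forgetting fails for periodic or reducible chains. We show that it is not needed.

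**Contributions**

**1.** *A sharp universal bound.* Theorem 3.2 gives the inequality in the abstract. A loss of at most $\varepsilon$ in the exponent is guaranteed by a window of order $L^2\varepsilon^{-2}\log N$. Section 5 shows that this order is necessary even for a binary symmetric channel, and that the constant in the inequality cannot be improved. The function $F$ comes from an unconstrained convex program in $N$ variables.

**2.** *Comparison with all policies in finite samples.* Theorem 3.4 constructs a single CUSUM rule that nearly dominates every policy of a given worst-case delay, from every initial distribution. Its constants do not involve the pre-change transition probabilities, so the change may be arbitrarily rare.

**3.** *A dichotomy for each model.* Theorem 4.2 shows that the loss is either exponentially small in $\delta$ or asymptotic to $\Gamma/\sqrt\delta$, and identifies $\Gamma$.

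**Literature**

First-order optimality of rules that use the full filter is established under regularity conditions in [3, 4, 5]. Likelihood exponents for general finite models are studied in [2]. Proposition 2.1 is a result of this familiar type, and its lower bound uses the change of measure of Lai [9]. The window-limited rules of [9, 17] address a different issue, mainly unknown post-change parameters.

The closest result in spirit is that of Sharan, Kakade, Liang and Valiant [15]. They show that a window of length $\delta$ predicts any $N$-state hidden Markov process with average relative entropy loss at most $(\log N)/\delta$. That bound concerns data drawn from the model itself. A detection exponent evaluates the pre-change likelihood on *post-change* data, and Section 5 shows that the rate $(\log N)/\delta$ is then false. The finite-window guarantees for POMDPs in [7, 8] rest on observability or filter stability.

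The program defining $\lambda_\delta$ is a mismatched divergence in the sense of [16]. It is also an instance of Morita's constrained annealing [11]. Minimizing a weighted matrix norm to bound a Lyapunov exponent is due to Protasov and Jungers [13], whose convergence rate requires primitivity and has a model-dependent constant. We also borrow a construction for monotone maps from [6], and the coupling approach to concentration from [10]. What is new is the uniform rate, its finite-sample counterpart, and the matching converses.

**Organization**

Section 2 defines the model and the two exponents. Section 3 contains the guarantees for short windows, and Section 4 the converse theory. Examples are in Section 5 and conclusions in Section 6. Most proofs are in the Appendix.

## 2 POMDP Model and Detection Exponents

### 2.1 Notation and basic assumptions

Let $\{Z_k:k\ge0\}$ be a Markov chain with transition matrix $Q$ on a finite disjoint union $\mathsf Z_0\cup\mathsf Z_1$. Put $N=|\mathsf Z_0|$ and $\tau_a=\min\{k:Z_k\in\mathsf Z_1\}$. Given the chain, the observations are independent, and $Y_k$ has pmf $g(\cdot\mid Z_k)$ on a finite set $\mathsf Y$.

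**Assumption A.** *Assumptions for the POMDP model.*

(i) $\mathsf Z_1$ is absorbing and reachable from every state, and $Q(i,\mathsf Z_0)>0$ for each $i\in\mathsf Z_0$.

(ii) $g>0$, and for some $L>0$ we have $\log g(y\mid z)-\log g(y\mid z')\le L$ for all $y,z,z'$.

(iii) $Q$ is irreducible and aperiodic on $\mathsf Z_1$.

These hold throughout, except that Proposition 3.3 relaxes (ii). By (iii) there is $t_1\ge1$ such that any two copies of the chain started in $\mathsf Z_1$ can be coupled with
$$
E\,\#\{k\ge1:Z_k\ne Z'_k\}\le t_1-1 .
$$
When $\mathsf Z_1$ is a single state we take $t_1=1$. Write $\sigma=Lt_1$.

Let $\mu$ be the stationary post-change law of the observations, and $Q_0$ the restriction of $Q$ to $\mathsf Z_0$. For a word $y\in\mathsf Y^n$ define
$$
A_y(i,j)=P_i\{Y_1^n=y,\ Z_n=j\},\qquad i,j\in\mathsf Z_0,
$$
so that $A_{yy'}=A_yA_{y'}$. For $\theta\in\mathbb R^N$ and a non-negative matrix $A$, put
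$$
\|A\|_\theta=\max_i e^{-\theta(i)}(Ae^\theta)(i),\qquad \|A\|=\|A\|_0 .
$$
Exponentials, minima and inequalities of vectors are taken coordinatewise.

### 2.2 Exponents and costs

The *optimal exponent* is
$$
\lambda=\lim_{n\to\infty}\frac1n E_\mu\log\frac{\mu(Y_1^n)}{\|A_{Y_1^n}\|}. \tag{1}
$$
The limit exists because block entropy and $E_\mu\log\|A_{Y_1^n}\|$ are both subadditive. If $Q_0$ is irreducible, $\lambda$ is the sum of the survival exponent and the relative entropy rate appearing in [1].

For $F:\mathsf Y^\delta\to\mathbb R$ let
$$
\Lambda(F)=\lim_{n\to\infty}\frac1n\log\max_{i\in\mathsf Z_0}E_i\Big[\exp\Big(\sum_{k=\delta}^nF_k\Big);\ \tau_a>n\Big].
$$
This is the log spectral radius of a matrix $K_F$ on $\mathsf Z_0\times\mathsf Y^\delta$: the transition matrix of $(Z_k,Y_{k-\delta+1}^k)$, with each transition weighted by $e^F$ at its endpoint. We have $\Lambda(0)<0$ and $\Lambda(F+c)=\Lambda(F)+c$.

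The *window exponent* is
$$
\lambda_\delta=\sup\{\mu(F):\Lambda(F)\le0\}=\sup_F\,[\mu(F)-\Lambda(F)]. \tag{2}
$$
It is positive and non-decreasing in $\delta$. This is the convex program of [1] over all functions of the window, without the sign constraint on the pre-change drift. The following proposition shows that the constraint is not needed.

**Proposition 2.1 (Operational meaning).** *Suppose that each state of $\mathsf Z_0$ is visited with positive probability. Then*
$$
\lim_{\kappa\to\infty}\frac{J^*(\kappa)}{\log\kappa}=\frac1\lambda,
\qquad
\inf_{F:\mathsf Y^\delta\to\mathbb R}\ \limsup_{\kappa\to\infty}\frac{\bar J^*(\kappa;F)}{\log\kappa}=\frac1{\lambda_\delta}.
$$
*The second identity also holds with $\liminf$. In particular $\lambda_\delta\le\lambda$.*

## 3 Performance with a Short Window

### 3.1 A universal bound

For $\theta\in\mathbb R^N$ and $y\in\mathsf Y^\delta$, define
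$$
F_\theta(y)=\frac1\delta\log\frac{\mu(y)}{\|A_y\|_\theta}.
$$

**Lemma 3.1 (Feasibility).** *$\Lambda(F_\theta)\le0$ for every $\theta$.*

**Proof:** Take $F=F_\theta$. Let $S^r$ be the sum of $\delta F_k$ over those $k\in[\delta,n]$ with $k\equiv r\pmod\delta$. By convexity, $\exp\sum_kF_k\le\delta^{-1}\sum_r\exp S^r$.

The windows in $S^r$ are adjacent and disjoint. Hence $E_i[\exp S^r;\tau_a>n]$ has the form $(Q_0^{p}B^mQ_0^{q}\mathbf 1)(i)$, with
$$
B=\sum_y\mu(y)A_y/\|A_y\|_\theta .
$$
Since $\|B\|_\theta\le1$, this expectation is at most $\exp(\max\theta-\min\theta)$ for all $n$. ∎

**Theorem 3.2 (A logarithmic window suffices).** *For every model satisfying Assumption A and every $\delta\ge1$,*
$$
\lambda_\delta\ \ge\ \sup_\theta\mu(F_\theta)\ \ge\ \lambda-Lt_1\sqrt{\frac{\log N}{2\delta}}-\frac{2L(t_1-1)}{\delta}. \tag{3}
$$

The map $\theta\mapsto\mu(F_\theta)$ is concave. It is an ordinary expectation over post-change words of length $\delta$, so its maximization requires no evaluation of $\Lambda$.

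The weights $\theta$ serve the following purpose. A hidden path may imitate post-change data for much longer than $\delta$ steps, and be forced into implausible states only later. The vector $\theta$ charges for that future in advance. We choose it so that each hidden state explains a post-change block poorly *on average*. Passing to the best of the $N$ states for the *observed* block then costs only the maximum of $N$ sub-Gaussian variables.

Bounded likelihood ratios can be replaced by a second moment condition, which covers Gaussian noise.

**Proposition 3.3 (Unbounded likelihood ratios).** *Let $\mathsf Y$ be a measurable space and let the $g(\cdot\mid z)$ be positive densities. Put $b(y)=\log[\max_zg(y\mid z)/\min_zg(y\mid z)]$. In place of Assumption A(ii), suppose that $E[b(Y_k)^2\mid Z_k=z]\le L_2^2$ for $z\in\mathsf Z_1$. With pmfs replaced by densities, each $F_\theta$ is feasible and*
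$$
\sup_\theta\mu(F_\theta)\ge\lambda-L_2t_1\sqrt{\frac{8\log N}{\delta}}-\frac{4L_2(t_1-1)}{\delta}.
$$

### 3.2 Comparison with all policies in finite samples

Proposition 2.1 fixes the model and lets $\kappa\to\infty$. That limit may be uninformative when $N$ is huge or the change is very rare, so we next give a statement with no limit in it.

Delay is now measured in Lorden's worst-case sense:
$$
\mathsf{WADD}(\tau)=\sup_{k\ge0,\ y\in\mathsf Y^k,\ z\in\mathsf Z_1}E[(\tau-k)_+\mid Y_1^k=y,\ Z_k=z].
$$
Here the word $y$ is continued by the chain started at $z$. We always have $\mathsf{MDD}\le\mathsf{WADD}$.

**Theorem 3.4 (One CUSUM rule nearly dominates every policy).** *Let $W\ge1$ and $0<\varepsilon\le\frac12$. Choose an integer*
$$
\delta\ge2\varepsilon^{-4}\log\big(N(W+2)\big),
$$
*and let $n$ be the least multiple of $\delta$ with $n\ge(1+\varepsilon)W$. There is a CUSUM rule $\tau_C$ with window $\delta$ such that*
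$$
\mathsf{WADD}(\tau_C)\le(1+4\varepsilon)W+11\delta/\varepsilon,
$$
*and, for every initial distribution and every policy $\tau$ with $\mathsf{WADD}(\tau)\le W$,*
$$
\mathsf{MDE}(\tau_C)\le K\,\mathsf{MDE}(\tau),\qquad K=\frac{5n}{\varepsilon}\,e^{3\sigma\varepsilon n}. \tag{4}
$$

For a fixed model the best eagerness decays exponentially in $W$. Thus (4) is a loss of order $\sigma\varepsilon$ in the exponent, uniformly over all pre-change dynamics.

There are two useful variants.

- *False alarm probability.* The proof also gives a rule with the same delay bound and $P\{\tau_C\le t,\ \tau_C<\tau_a\}\le K\,P\{\tau\le t,\ \tau<\tau_a\}$ for all $t$. This version does not use $\tau_a<\infty$, so it applies to the no-change law in the classical non-Bayesian problem.
- *Model uncertainty.* Suppose $M$ candidate models share the same post-change chain and jointly satisfy Assumption A(ii). Their disjoint union is a model with $MN$ pre-change states. With $\log N$ replaced by $\log(MN)$, one rule therefore competes, under each candidate, with policies designed for that candidate.

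## 4 Limits of Finite Windows

### 4.1 A dual bound

Replacing the weighted norm by a trace gives a bound in the opposite direction, valid for all $F$.

**Proposition 4.1 (Cyclic converse).** *Let $n>\delta$ satisfy $\operatorname{tr}Q_0^n>0$. If $\mathsf Z_1$ is a single state, then*
$$
\lambda_\delta\le\frac1nE_\mu\log\frac{\mu(Y_1^n)}{\operatorname{tr}A_{Y_1^n}}+\frac{4\log N}{n-\delta}. \tag{5}
$$
*For any fixed model, the same holds as $n-\delta\to\infty$ with the last term replaced by $O\big(\frac{\log n}{n-\delta}\big)$.*

### 4.2 The two possible rates

A *mode* is a cyclic subclass of a communicating class of $Q_0$ that contains a cycle. Choose a common multiple $d$ of the periods such that $Q^d$ is strictly positive on $a\times a$ for every mode $a$, and on $\mathsf Z_1\times\mathsf Z_1$.

For words whose length $n$ is a multiple of $d$, put
$$
U^a(y)=\log\sum_{i,j\in a}A_y(i,j),\qquad \gamma_a=\lim_n\frac1nE_\mu U^a(Y_1^n).
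$$
A mode is *dominant* if $\gamma_a$ equals $\gamma=\max_b\gamma_b$. The proof below shows that, under $\mu$, the variables $(U^a(Y_1^n)-n\gamma_a)/\sqrt n$ converge jointly to a centered Gaussian vector $(\xi_a)$. Define
$$
\Gamma=E\max_{a\text{ dominant}}\xi_a\ \ge0 .
$$

**Theorem 4.2 (Dichotomy).** *For every model satisfying Assumption A,*
$$
\lim_{\delta\to\infty}\sqrt\delta\,(\lambda-\lambda_\delta)=\Gamma .
$$
*If $\Gamma=0$, then $\lambda-\lambda_\delta\le Ce^{-c\delta}$ for some $C,c>0$.*

An irreducible aperiodic $Q_0$ has one mode, so its loss is exponentially small. This case includes the hidden Markov example of [1], where a very short window performed well.

Ties between modes need not come from tuning parameters. All phases of a periodic class are tied, and so are identical components of a redundant system.

## 5 Examples

In each model $\beta,\varrho>0$ and $L=2\beta$.

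### 5.1 Model 1. Loss of a periodic signal

The pre-change state is a word $x\in\{\pm1\}^k$, so $N=2^k$. At each step it is rotated by one place with probability $e^{-\varrho}$, and otherwise the change occurs. The channel is binary symmetric, $g(y\mid x)=e^{\beta x_1y}/(2\cosh\beta)$. Post-change observations are independent fair signs.

If $k$ divides $n$, then $A_y$ is diagonal and
$$
\log\frac{\operatorname{tr}A_y}{\mu(y)}\ \ge\ \log\frac{\|A_y\|}{\mu(y)}=-n(\varrho+\log\cosh\beta)+\beta\sum_{j=1}^k|S_j|,
$$
where $S_j$ is the sum of the $n/k$ letters in positions congruent to $j$ modulo $k$. Hence $\lambda=\varrho+\log\cosh\beta$.

Hölder's inequality gives $E|S_j|\ge(ES_j^2)^{3/2}(ES_j^4)^{-1/2}\ge\sqrt{n/(3k)}$. For $\delta\ge k$, apply (5) with a multiple $n$ of $k$ in $[2\delta,3\delta]$. Since $6\sqrt{\log2}<5$,
$$
\lambda-\lambda_\delta>\frac L5\sqrt{\frac{\log N}{\delta}}-\frac{4\log N}{\delta}. \tag{6}
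$$

Together, (3) and (6) show that **the window needed for loss $\varepsilon$ in the worst case has exact order $L^2\varepsilon^{-2}\log N$**. This holds for i.i.d. post-change observations and all $\varepsilon$ below a constant depending only on $L$.

Positivity of the transition matrix does not help. By subadditivity $\lambda$ is lower semicontinuous in $Q_0$, while the right side of (5) is continuous. For each $\delta$, inequality (6) therefore survives a small perturbation that makes $Q_0$ strictly positive.

### 5.2 Model 2. Identical units used in turn

There are $N$ units, each with a binary sensor, and $\mathsf Y=\{\pm1\}^N$. State $a$ means that unit $a$ is running. The chain stays at $a$ with probability $e^{-\varrho}$ and otherwise moves to $a+1$. State $N+1$ is the post-change state.

Let $g(y\mid a)=2^{-N}e^{\beta y_a}/\cosh\beta$ for $a\le N$, and let post-change observations be uniform. Every state $a\le N$ is a dominant mode, and the $\xi_a$ are independent with variance $\beta^2$. Theorem 4.2 gives
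$$
\lim_{\delta\to\infty}\sqrt\delta\,(\lambda-\lambda_\delta)=E\max_a\xi_a\sim L\sqrt{\tfrac12\log N}\qquad(N\to\infty).
$$
The constant in (3) is therefore the best possible when $t_1=1$.

### 5.3 Model 3. Slow mixing after the change

Take Model 1 with $k=1$. After the change, let the hidden sign flip with probability $s$ per step, and observe it through the same channel.

As $s\to0$, the entropy rate of $\mu$ tends to that of the channel noise, so $\lambda\to\varrho+\beta\tanh\beta$. On words of length $\delta+1$ we can write $\mu=(1-\eta)\nu+\eta\nu'$, where $\nu$ corresponds to a constant fair sign and $1-\eta=(1-s)^\delta$. Lemma A.4 then gives $\lambda_\delta\le(1-\eta)\varrho+\eta C_0\to\varrho$.

Thus the dependence on post-change mixing cannot be removed from (3).

## 6 Conclusions

Mismatched CUSUM is nearly optimal for noisy hidden Markov models whose post-change chain mixes. The required window depends on the pre-change dynamics only through $\log N$. For a fixed alphabet, fixed $L$ and $t_1$, and fixed accuracy, $F$ is a table of size polynomial in $N$, and each observation requires one lookup.

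Several questions remain. We do not know the optimal dependence on $t_1$, or whether $\varepsilon^{-4}$ in Theorem 3.4 can be reduced to $\varepsilon^{-2}$. Our converses concern functions $F$ held fixed as $\kappa$ grows, as in [1]. Theorem 3.4 compares worst-case delays, so it does not bound the gain in *mean* delay that a policy might obtain from precursors at finite $\kappa$.

## A Appendix

### A.1 Concentration and delay

A function on $\mathsf Y^n$ is *$c$-Lipschitz* if changing one letter changes its value by at most $c$.

Put $g_*(y)=\min_zg(y\mid z)$. Each of $\mu(y)$, $(A_ye^\theta)(i)$, $\operatorname{tr}A_y$ and $e^{U^a(y)}$ is a non-negative combination of products $\prod_kg(y_k\mid z_k)$. Since $1\le g/g_*\le e^L$:

- the logarithm of any one of them, minus $\sum_k\log g_*(y_k)$, is $L$-Lipschitz;
- the logarithm of the ratio of any two is $2L$-Lipschitz.

**Lemma A.1.** *Let $f,f_1,\dots,f_p$ be $c$-Lipschitz on $\mathsf Y^n$.*

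*(i) $\mu\{f-E_\mu f\ge x\}\le\exp(-2x^2/(nc^2t_1^2))$ for $x\ge0$.*

*(ii) $E_\mu\max_j(f_j-E_\mu f_j)\le ct_1\sqrt{(n\log p)/2}$.*

*(iii) If $n=m\delta$ and $\tilde Y$ consists of $m$ independent blocks of length $\delta$ with law $\mu$, then $|Ef(\tilde Y)-E_\mu f|\le cm(t_1-1)$.*

**Proof:** Consider the martingale $E_\mu[f\mid Z_1^k,Y_1^k]$. Fix the past and compare two values of $(Z_k,Y_k)$. Couple the future hidden paths, and use equal letters wherever they agree. The two conditional means then differ by at most $c+c(t_1-1)=ct_1$.

Hoeffding's lemma gives $\log E_\mu e^{s(f-E_\mu f)}\le nc^2t_1^2s^2/8$, which implies (i) and (ii).

For (iii), restart one hidden chain from stationarity at each block boundary. Couple it afresh with the uninterrupted chain on each block. ∎

**Lemma A.2.** *If $F$ is $c$-Lipschitz on $\mathsf Y^\delta$ and $\mu(F)>0$, then*
$$
\mathsf{WADD}(\tau_C)\le\delta+\frac{H+\max F+2c\delta^2t_1}{\mu(F)}.
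$$

**Proof:** After waiting at most $\delta$ steps, we may start at a time $k\ge\delta$ with $Z_k\in\mathsf Z_1$. Put $S_m=F_{k+1}+\dots+F_{k+m}$, so that $\mathcal X_{k+m}\ge S_m$.

The sum $S_m$ is $c\delta$-Lipschitz in the letters it uses. A coupling with the stationary process changes at most $(\delta-1)+(t_1-1)\le\delta t_1$ of them on average. So, given any past, the mean of $S_m$ is within $c\delta^2t_1$ of $m\mu(F)$.

Apply this bound at the starting time and again at a stopping time $\rho\le m$. We obtain $\mu(F)E\rho\le ES_\rho+2c\delta^2t_1$. Take $\rho$ to be the first passage of $S$ to $[H,\infty)$, truncated at $m$. Then $S_\rho\le H+\max F$, and we let $m\to\infty$. ∎

### A.2 Proofs of Theorem 3.2 and Proposition 3.3

Define a map on $\mathbb R^N$ by
$$
\mathcal T\theta\,(i)=E_\mu\log\frac{(A_{Y_1^\delta}e^\theta)(i)}{\mu(Y_1^\delta)} .
$$
It is monotone and commutes with the addition of constants.

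**Lemma A.3.** *Let $\theta_m=\mathcal T^m\theta_0$ and $n=m\delta$. Then*
$$
\theta_m(i)\le\Psi_n(i)+2L(t_1-1)m,\qquad\text{where}\quad\Psi_n(i)=E_\mu\log\frac{(A_{Y_1^n}e^{\theta_0})(i)}{\mu(Y_1^n)} .
$$

**Proof:** Let $\tilde Y$ consist of $m$ independent blocks, and let $\tilde\mu$ be its pmf. We claim that $\theta_m\le EV_m$, where
$$
V_m(i)=\log\frac{(A_{\tilde Y}e^{\theta_0})(i)}{\tilde\mu(\tilde Y)} .
$$
This is an equality for $m=0$. The map $\mathcal T$ is convex, because $v\mapsto\log(Ae^v)(i)$ is convex. Monotonicity and Jensen's inequality give the induction step:
$$
\theta_{m+1}\le\mathcal T(EV_m)\le E[\mathcal TV_m]=EV_{m+1}.
$$

Replacing $\tilde\mu$ by $\mu$ in the denominator can only increase $EV_m$, since relative entropy is non-negative. The resulting integrand is $2L$-Lipschitz, and Lemma A.1(iii) finishes the proof. ∎

**Proof of Theorem 3.2:** The first inequality follows from Lemma 3.1.

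For the second, take $\theta_0=0$, fix $m\ge1$, and set
$$
\chi_m=-\frac1m\max_i\theta_m(i),\qquad \theta=\min_{0\le k<m}(\theta_k+k\chi_m).
$$
Since $\theta_m+m\chi_m\le0=\theta_0$, monotonicity gives
$$
\mathcal T\theta\le\min_{1\le k\le m}(\theta_k+k\chi_m)-\chi_m\le\theta-\chi_m .
$$
This is the construction from [6]. By Lemma A.3 and (1),
$$
\liminf_m\chi_m\ge\delta\lambda-2L(t_1-1).
$$

The functions $f_i(y)=\log(A_ye^\theta)(i)-\sum_k\log g_*(y_k)$ are $L$-Lipschitz. They differ from $\log[(A_ye^\theta)(i)/\mu(y)]$ by a function that does not depend on $i$. Hence
$$
\begin{aligned}
-\delta\mu(F_\theta)
&=E_\mu\max_i\Big[\log\frac{(A_{Y_1^\delta}e^\theta)(i)}{\mu(Y_1^\delta)}-\theta(i)\Big]\\
&\le\max_i[\mathcal T\theta(i)-\theta(i)]+E_\mu\max_i(f_i-E_\mu f_i)\\
&\le-\chi_m+Lt_1\sqrt{(\delta\log N)/2},
\end{aligned}
$$
by Lemma A.1(ii). Divide by $\delta$ and let $m\to\infty$. ∎

**Proof of Proposition 3.3:** After all densities are divided by $\prod_kg_*(y_k)$, their logarithms are integrable and (1) exists as before. Only the two uses of Lemma A.1 need replacement.

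Changing a letter from $y$ to $y'$ changes $f_i$ by at most $b(y)+b(y')$. The coupling error in Lemma A.3 is therefore at most $4L_2(t_1-1)m$.

The vector martingale $(E_\mu[f_i\mid Z_1^k,Y_1^k])_i$ has increments $D_k$ with $\|D_k\|_\infty\le b(Y_k)+(2t_1-1)L_2$. Thus $E\|D_k\|_\infty^2\le4t_1^2L_2^2$. The soft maximum $\phi(x)=s^{-1}\log\sum_ie^{sx_i}$ satisfies the standard bound
$$
\phi(x+D)\le\phi(x)+\nabla\phi(x)\cdot D+\tfrac s2\|D\|_\infty^2 .
$$
Summing over the increments gives
$$
E_\mu\max_i(f_i-E_\mu f_i)\le s^{-1}\log N+2s\delta t_1^2L_2^2 .
$$
The infimum over $s>0$ is $L_2t_1\sqrt{8\delta\log N}$. ∎

### A.3 Proof of Proposition 2.1

Write $\ell=\log\kappa$ and $p_{\rm FA}=P\{\tau<\tau_a\}$. Constants here may depend on the model and on $F$. By the Markov property, $p_{\rm FA}\le\mathsf{MDE}\le Cp_{\rm FA}$.

**Step 1:** *Achievability.* Choose $F$ with $\Lambda(F)<0$ and $\mu(F)>0$. By (2), $\mu(F)$ can be taken arbitrarily close to $\lambda_\delta$.

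A false alarm requires $\sum_{k=s+\delta}^nF_k\ge H$ and $\tau_a>n$, for some $s\ge0$ and $n$. Markov's inequality and a union bound give
$$
p_{\rm FA}\le e^{-H}\sum_{s\ge0}P\{\tau_a>s\}\sum_{n\ge\delta}\max_iE_i\big[e^{\sum_{k=\delta}^nF_k};\tau_a>n\big]\le Ce^{-H}.
$$
With $H=\ell$, Lemma A.2 gives cost at most $\ell/\mu(F)+O(1)$. Letting $\delta$ grow in Theorem 3.2 also yields $\limsup J^*/\ell\le1/\lambda$.

**Step 2:** *Converse for all policies.* Suppose that $J(\tau)\le(1-2\varepsilon)\ell/\lambda$ along a sequence $\kappa\to\infty$. Put $n=\lfloor(1-\varepsilon)\ell/\lambda\rfloor$. Since $E\tau\le J+E\tau_a$, we have $P\{\tau\le n\}\ge\varepsilon$ for large $\kappa$.

Given $\tau_a=k$, the law of the observations has density at most $Ce^{Lk}$ with respect to $\mu$. Hence $\mu\{\tau\le n\}\ge\varepsilon'$ for some fixed $\varepsilon'>0$.

By (1) and Lemma A.1(i)–(ii), there is a state $i$, possibly depending on $n$, such that
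$$
(A_y\mathbf 1)(i)\ge e^{-n\lambda-o(n)}\mu(y)
$$
on a set of words $y\in\mathsf Y^n$ of $\mu$-probability $1-o(1)$. State $i$ is visited at some time $k\le N$ with probability bounded below, jointly with any prescribed first $k$ letters.

Sum over words of length $k+n$ on which $\tau\le n$ and whose last $n$ letters lie in this set. We obtain $p_{\rm FA}\ge e^{-n\lambda-o(n)}$. Then $J\ge\kappa^{\varepsilon-o(1)}$, a contradiction.

**Step 3:** *Converse for CUSUM.* Fix $F$, and suppose its cost is $O(\ell)$ along a sequence of penalties and thresholds.

If no cycle of windows has positive $F$-sum, the largest possible value of $\mathcal X$ is attained by a word of bounded length. The rule then either never stops or has $p_{\rm FA}$ bounded below. Both are impossible. So a positive cycle exists, and $\Lambda(sF)\to\infty$ as $s\to\infty$.

Let $\upsilon>0$ solve $\Lambda(\upsilon F)=0$. By (2), $\upsilon\mu(F)\le\lambda_\delta$.

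Choose an irreducible block of $K_{\upsilon F}$ with spectral radius one. The log spectral radius of the same block of $K_{sF}$ is convex in $s$, negative at $0$ and zero at $\upsilon$. Its derivative at $\upsilon$ is therefore positive. This derivative is the mean of $F$ under the Perron–Frobenius twist of the block.

Under the twisted law the sums of $F$ cross $H$ almost surely, with bounded overshoot. The block is reachable, so undoing the twist gives $p_{\rm FA}\ge ce^{-\upsilon H}$. Thus $H\ge(1-o(1))\ell/\upsilon$.

Finally, $\mathcal X_n/n\to\max\{\mu(F),0\}$ almost surely. Fatou's lemma forces $\mu(F)>0$ and
$$
\mathsf{MDD}\ge(1-o(1))\frac{H}{\mu(F)}\ge(1-o(1))\frac{\ell}{\lambda_\delta}.\qquad∎
$$

### A.4 Proof of Theorem 3.4

**Step 1:** *Construction and delay.* Put $M=n/\delta$, so that $NM+1\le N(W+2)$. Let $R(i)=E_i\tau_a$, $\theta_0=\log R$ and $\theta_m=\mathcal T^m\theta_0$. On $\mathsf Y^\delta$ define
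$$
G(y)=\max\Big\{0,\ \max_{i,\ 0\le m<M}\Big[\log\frac{(A_ye^{\theta_m})(i)}{\mu(y)}-\theta_{m+1}(i)\Big]\Big\},\qquad F=1-\frac{G}{\sigma\varepsilon\delta}.
$$
The rule $\tau_C$ uses this $F$ and the threshold $H=n$.

The function $G$ is a maximum of $NM+1$ centered $2L$-Lipschitz functions. By Lemma A.1(ii),
$$
\mu(G)\le\sigma\sqrt{2\delta\log(NM+1)}\le\sigma\varepsilon^2\delta .
$$
So $F\le1$, $\mu(F)\ge1-\varepsilon$, and $F$ is $2/(t_1\varepsilon\delta)$-Lipschitz. Lemma A.2 gives
$$
\mathsf{WADD}(\tau_C)\le\delta+\frac{n+1+4\delta/\varepsilon}{1-\varepsilon}\le(1+4\varepsilon)W+\frac{11\delta}\varepsilon .
$$

**Step 2:** *What an alarm implies.* Let $\mathcal E\subset\mathsf Y^n$ be the set of words whose $M$ consecutive blocks $y^{(j)}$ satisfy $\sum_jG(y^{(j)})\le\sigma\varepsilon n$. We claim that
$$
Y_{k+1}^{k+n}\in\mathcal E\quad\text{for some }k\text{ with }0\le k\le\tau_C-n. \tag{7}
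$$

Let $s\ge\delta-1$ be the last zero of $\mathcal X$ before $\tau_C$. Since $F\le1$, we have $\tau_C\ge s+n$ and $F_{s+1}+\dots+F_{s+n}>0$. The corresponding $n$ values of $G$ thus sum to less than $\sigma\varepsilon\delta n$.

One of the $\delta$ residue classes contributes less than $\sigma\varepsilon n$ to that sum. Its windows tile an interval $(k,k+n]$ with $0\le k\le s$, which proves (7).

**Step 3:** *The set $\mathcal E$ is nearly optimal for every hidden state.* By the definition of $G$, we have $A_ye^{\theta_m}\le\mu(y)e^{G(y)}e^{\theta_{m+1}}$ for each block $y$ and each $m<M$. Iterate from the last block to the first, and sum over $\mathcal E$:
$$
\sum_{y\in\mathcal E}(A_yR)(i)\le e^{\sigma\varepsilon n+\theta_M(i)}\le e^{2\sigma\varepsilon n+\Psi_n(i)} .
$$
The second inequality uses Lemma A.3 and $2/\delta\le\varepsilon$.

Lemma A.1(i) shows that $(A_yR)(i)\ge\mu(y)e^{\Psi_n(i)-\sigma\varepsilon n}$ outside a set of $\mu$-probability at most $e^{-\varepsilon^2n/2}\le\varepsilon/4$. Therefore, for every $i$ and every $\mathcal A\subset\mathsf Y^n$ with $\mu(\mathcal A)\ge\varepsilon/2$,
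$$
\sum_{y\in\mathcal E}(A_yR)(i)\le K'\sum_{y\in\mathcal A}(A_yR)(i),\qquad K'=\frac4\varepsilon e^{3\sigma\varepsilon n}. \tag{8}
$$

**Step 4:** *Comparison.* Let $\mathsf{WADD}(\tau)\le W$, and fix a history $Y_1^k$ with $\tau>k$. Let $\mathcal A$ be the set of its continuations of length $n$ on which $\tau\le k+n$. Markov's inequality gives $\mu(\mathcal A)\ge1-W/n\ge\varepsilon/2$.

Note that $(A_yR)(i)=E_i[(\tau_a-n)_+;\,Y_1^n=y]$. Conditioning on $(Y_1^k,Z_k)$ and applying (8), we obtain
$$
E[(\tau_a-k-n)_+;\ \tau>k,\ Y_{k+1}^{k+n}\in\mathcal E]\le K'\,E[(\tau_a-\tau)_+;\ k<\tau\le k+n].
$$

For the index $k$ in (7), either $\tau\le k$ or $\tau>k$. Hence, on every sample path,
$$
(\tau_a-\tau_C)_+\le(\tau_a-\tau)_++\sum_{k\ge0}(\tau_a-k-n)_+\mathbf 1\{\tau>k,\ Y_{k+1}^{k+n}\in\mathcal E\}.
$$
At most $n$ of the events $\{k<\tau\le k+n\}$ occur. Taking expectations gives $\mathsf{MDE}(\tau_C)\le(1+nK')\mathsf{MDE}(\tau)$, which implies (4).

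For the false alarm variant, take $R\equiv1$, replace $(\tau_a-x)_+$ by $\mathbf 1\{x<\tau_a\}$, and sum only over $k\le t-n$. ∎

### A.5 Proof of Proposition 4.1

Entropy is denoted $\mathcal H$. A law on sequences of length $\delta+1$ is *consistent* if its first $\delta$ and last $\delta$ coordinates have the same distribution.

**Lemma A.4.** *Let $V_k=(Z_k,Y_k)$, $0\le k\le\delta$, have any consistent law on $(\mathsf Z_0\times\mathsf Y)^{\delta+1}$. For every $F$,*
$$
EF(Y_1^\delta)-\Lambda(F)\le-\mathcal H(V_\delta\mid V_0^{\delta-1})-E\log A_{Y_1}(Z_0,Z_1).
$$
*In particular, $\nu(F)-\Lambda(F)\le C_0$ for every consistent law $\nu$ on $\mathsf Y^{\delta+1}$, where $C_0$ depends only on $Q_0$ and $g$.*

**Proof:** Extend $V$ to a stationary Markov process of order $\delta$. Apply Gibbs' inequality $\log\sum_ve^{u(v)}\ge\mathcal H(V)+Eu(V)$ to the sum over paths of length $n$ that defines $\Lambda$. Divide by $n$ and pass to the limit.

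For the last claim, let $Z$ run around a cycle of $Q_0$ from a uniform starting position, independently of $Y$. ∎

We apply the lemma to a law on a ring of $n$ sites. Let $Q_1$ and $\tilde A_y$ be the analogues of $Q_0$ and $A_y$ on $\mathsf Z_1$. Put $\nu(y)=\operatorname{tr}\tilde A_y/\operatorname{tr}Q_1^n$, and give $(Z_k,Y_k)_{k\in\mathbb Z/n\mathbb Z}$ the pmf
$$
\frac{\nu(y)}{\operatorname{tr}A_y}\prod_{k}A_{y_k}(z_{k-1},z_k).
$$
This law is invariant under rotation. So the entropy $h_k$ of $k$ consecutive pairs is concave in $k\in\{0,\dots,n\}$.

Let $m=n-\delta$, and let $I$ be the mutual information between $V_1^m$ and $V_{m+1}^n$. Given $Y$ and the boundary states $B=(Z_0,Z_m)$, the two hidden arcs are independent, and each depends only on $B$ and its own letters. Hence
$$
\begin{aligned}
I&\le\mathcal H(B)+I(Y_1^m;Y_{m+1}^n\mid B)\\
&\le2\mathcal H(B)+I(Y_1^m;Y_{m+1}^n)\le4\log N+2\log|\mathsf Z_1|.
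\end{aligned}
$$
The last step holds because, under $\nu$, the two arcs are independent given two post-change hidden states.

By concavity,
$$
h_{\delta+1}-h_\delta\ge\frac{h_n-h_\delta}{m}=\frac{h_m-I}{m}\ge\frac{h_n}n-\frac Im .
$$
Also $h_n+nE\log A_{Y_1}(Z_0,Z_1)=E_\nu\log[\operatorname{tr}A_Y/\nu(Y)]$. Lemma A.4 now gives
$$
\nu(F)-\Lambda(F)\le\frac1nE_\nu\log\frac{\nu(Y)}{\operatorname{tr}A_Y}+\frac{4\log N+2\log|\mathsf Z_1|}{m}. \tag{9}
$$
If $|\mathsf Z_1|=1$, then $\nu=\mu$, and this is (5).

In general, geometric convergence of $Q_1^r$ shows that $\nu\le C\mu$, and that the marginal of $\nu$ on $n-r$ consecutive letters is $(1+O(e^{-cr}))\mu$.

On $\delta+1$ letters we may therefore write $\mu=(1-\eta)\nu+\eta\nu'$, with $\nu'$ consistent and $\eta=O(e^{-cm})$. By the last claim of Lemma A.4, replacing $\nu(F)$ by $\mu(F)$ in (9) costs $O(\eta)$, uniformly in $F$.

Next take $r$ to be a large multiple of $\log n$. Then $\nu$ and $\mu$ can be coupled with $O(\log n)$ expected mismatches. Since $\log(\mu/\operatorname{tr}A)$ is $2L$-Lipschitz,
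$$
E_\nu\log\frac{\nu}{\operatorname{tr}A}\le E_\mu\log\frac{\mu}{\operatorname{tr}A}+O(\log n).
$$
This proves the general statement. ∎

### A.6 Proof of Theorem 4.2

We use two standard results.

**(B)** [14, Ch. 3] In a product of $m\ge1$ matrices from a finite family of strictly positive matrices, all entries are within a fixed factor of one another. Any two rows are proportional up to a relative error $O(e^{-cm})$.

**(P)** [12, Ch. 4] Consider a stationary, irreducible, aperiodic finite Markov chain. Let $f$ be a function of its past that changes by $O(e^{-cm})$ when coordinates older than $m$ are altered. The centered sums of $f$ along the trajectory satisfy the central limit theorem. If the limiting variance is zero, they are uniformly bounded.

Word lengths below are multiples of $d$. The $a\times a$ block of $A_y$ is a product of positive matrices, one for each subword of length $d$. Let $U$ be any $U^a$ or $\log\mu$. By (B), for $|w|=d$,
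$$
|U(yy')-U(y)-U(y')|\le C_1, \tag{10}
$$
$$
\big|[U(y'yw)-U(y'y)]-[U(yw)-U(y)]\big|\le Ce^{-c|y|}. \tag{11}
$$

By (11), $U(Y_1^n)$ is, up to a bounded error, a sum of the type in (P) for the post-change chain of $d$-blocks of states and letters. Applying (P) to linear combinations gives the joint Gaussian limit. Lemma A.1 supplies uniform integrability. With $\lambda'=\lim n^{-1}E_\mu\log\mu(Y_1^n)-\gamma$, we conclude that
$$
\frac1nE_\mu\big[\log\mu(Y_1^n)-\max_aU^a(Y_1^n)\big]=\lambda'-\frac{\Gamma+o(1)}{\sqrt n}. \tag{12}
$$

**Step 1:** *The limit.* Number the communicating classes of $Q_0$ so that transitions between classes increase the number. Let $\theta(i)$ be $-s$ times the number of the class of $i$.

As $s\to\infty$, entries joining different classes drop out of $\|A_y\|_\theta$, so its limit is at most $\max_ae^{U^a(y)}$. By Lemma 3.1, $\lambda_n$ is at least the left side of (12). Apply this with $n=d\lfloor\delta/d\rfloor$.

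Conversely, (B) gives $\operatorname{tr}A_y\ge c\max_ae^{U^a(y)}$. Apply Proposition 4.1 with a multiple $n$ of $d$ such that $n=\delta+\delta^{3/4}+O(1)$. Its error term is $o(\delta^{-1/2})$.

The two bounds give $\lambda_\delta=\lambda'-(\Gamma+o(1))/\sqrt\delta$. Theorem 3.2 and Proposition 2.1 show that $\lambda_\delta\to\lambda$, so $\lambda'=\lambda$.

**Step 2:** *Structure when $\Gamma=0$.* For dominant modes $a,b$ we have $\Gamma\ge\frac12E|\xi_a-\xi_b|$. So $\xi_a=\xi_b$, and (P) shows that $U^a-U^b$ is bounded over all words.

Deleting a bounded number of letters from the ends of a word turns $U^a$ into $U^{a'}$, up to a bounded error, where $a'$ is a mode in the same class. By stationarity, $a'$ is dominant exactly when $a$ is.

Fix a dominant mode $*$. It follows that $U^*$ and $D=\log\mu-U^*$ change only by a bounded amount under such deletions.

**Step 3:** *An exponentially accurate function.* Let $\delta\ge2d$ be a multiple of $d$. On $\mathsf Y^\delta$ define $F=F^0-G$, where
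$$
F^0(y)=\frac{D(y)-D(y_1^{\delta-d})}{d},\qquad
G(y)=\frac1\delta\max_{b\text{ not dominant}}\big(U^b(y)-U^*(y)+C_1\big)_+ .
$$
Take $G=0$ if all modes are dominant. Below, $O_\delta(1)$ denotes a term bounded uniformly in $n$ and in the word.

By (11), the values of $F^0$ nearly telescope along each residue class modulo $d$. Together with Step 2 this gives
$$
\sum_{k=\delta}^nF^0_k=D(y_1^n)+O(ne^{-c\delta})+O_\delta(1).
$$
In particular $\mu(F^0)=\lambda+O(e^{-c\delta})$.

Next cut the word into blocks of length $\delta$, apply (10) and the subadditivity of $U^b$, and average over the $\delta$ offsets. This gives
$$
U^b(y_1^n)-U^*(y_1^n)\le\sum_{k=\delta}^nG_k+O_\delta(1)
$$
for non-dominant $b$. The same holds for dominant $b$ by Step 2, since $G\ge0$. Hence, for every mode $a$,
$$
U^a(y)+\sum_{k=\delta}^nF_k\le\log\mu(y)+Cne^{-c\delta}+O_\delta(1).
$$

Exponentiate and sum over $y$. Every closed hidden path starts and ends in one mode, so
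$$
\log\operatorname{tr}K_F^n\le Cne^{-c\delta}+O_\delta(1)
$$
for multiples $n$ of $d$. Since $K_F$ is non-negative, this implies $\Lambda(F)\le Ce^{-c\delta}$.

Finally, for non-dominant $b$ and large $\delta$, the function $U^b-U^*$ on $\mathsf Y^\delta$ is $2L$-Lipschitz with $\mu$-mean at most $-c\delta$. Lemma A.1(i) gives $\mu(G)\le Ce^{-c'\delta}$. Therefore
$$
\lambda_\delta\ge\mu(F)-\Lambda(F)\ge\lambda-Ce^{-c''\delta}.
$$
Monotonicity in $\delta$ extends the bound to all window lengths. ∎
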